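\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{s_{\min}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\allowdisplaybreaks

\begin{document}

\title[Eigenvalue distribution of data matrices]{On the eigenvalue distribution of large square data matrices whose columns have different correlations}
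\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y_n$ be an $n\times n$ matrix with columns $B_kx_k$. Here the $B_k$ are nonrandom matrices of uniformly bounded spectral norm, and the coordinates of the $x_k$ are i.i.d.\ with mean zero, variance one and finite fourth moment. The singular value distribution of this model is known to have a deterministic equivalent. We prove that the distribution of the complex eigenvalues of $n^{-1/2}Y_n$ has one as well, given by a variational formula in the covariance matrices of the columns. These matrices may be singular and need not commute, no irreducibility is assumed, and the entries may be discrete. The convergence holds in probability, and almost surely if the $B_k$ have $O(n)$ columns. In particular, the circular law holds in this model when the covariance matrices have trace $n$ and average to the identity. The main step is a quasi-polynomial bound on the resolvent away from the origin and the eigenvalues, which we obtain by using many spectral parameters at once.
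\end{abstract}

\maketitle

\section{Introduction and motivation}

Samples drawn from several populations, or channel vectors of different users, form a data matrix $Y_n=(y_1,\dots,y_n)$ in which each column has its own covariance matrix $\Sigma_k$. The singular values of such a matrix are well understood. \citet{WCDS} found a deterministic equivalent for their distribution. \citet{Yin} proved it, in proportional dimensions, assuming only that $y_k=B_kx_k$, that the $x_k$ have i.i.d.\ standardized coordinates with four moments, and that the norms $\|\Sigma_k\|$ are bounded. For related results see \citet{KA}, \citet{MWY} and \citet{ZZXS}.

Yin's hypotheses allow each column to be confined to its own subspace, and they allow discrete entries. We show that, when $Y_n$ is square, the same hypotheses determine the distribution of the eigenvalues of $Y_n$ itself. These eigenvalues govern, for example, the linear dynamics of a network in which $y_k$ lists the correlated outgoing connections of node $k$. We need two definitions.

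\begin{definition}
The empirical spectral distribution (ESD) of an $n\times n$ complex matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ is the probability measure $\mu^A=\frac1n\sum_j\delta_{\lambda_j}$ on $\C$. The singular values of $A$ are denoted by $s_j(A)$, and the smallest by $\smin(A)$.
\end{definition}

\begin{definition}
The logarithmic potential of a compactly supported probability measure $\mu$ on $\C$ is the function $z\mapsto\int\log|z-\lambda|^2\,d\mu(\lambda)$. Its distributional Laplacian is $4\pi\mu$.
\end{definition}

The potential of $\mu^A$ is $\frac1n\sum_j\log s_j^2(A-z)$. The singular value distributions of the shifts $A-z$ therefore determine $\mu^A$ asymptotically only if the singular values near zero can be controlled. For i.i.d.\ entries this approach leads to the circular law; see \citet{Girko}, \citet{Bai} and, under a second moment alone, \citet{TV}. \citet{Bor} treated products of such matrices with suitably invertible deterministic ones.

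The closest result to ours is that of \citet{CHNR}. They take independent entries $\sigma_{jk}x_{jk}/\sqrt n$ with bounded $\sigma_{jk}$ and $4+\epsilon$ moments, and obtain a deterministic equivalent in probability. They assume that the profile $(\sigma_{jk})$ is \emph{admissible}. This is a uniform bound on the solution of an auxiliary system, which they verify for profiles that are bounded below, symmetric or robustly irreducible. Their bound on $\smin$ comes from \citet{Cook}, who applies the regularity lemma to the graph of the variances. \citet{AEK} proved a local law for variances bounded below, and \citet{AK} allowed correlated entries with a covariance bounded below. Both papers require some smoothness of the entry distribution.

Recent work has concentrated on sparse variance profiles. \citet{Han} studies band matrices. \citet{HS} prove, among other results, the circular law for all doubly stochastic profiles with vanishing largest variance, under a Dini condition on the concentration function of the entries. We know of no earlier theorem that allows singular, noncommuting column covariances together with discrete entries. In that situation there is neither a graph of variances describing the model nor a density to supply anticoncentration.

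Our model is the square case of the different correlation model (DCM) of \citet{Yin}, with no restriction on the lengths of the vectors $x_k$.

\begin{definition}[Square DCM]\label{def}
Assume that
\begin{itemize}
\item[(a)] $x_{jk}$, $j,k\ge1$, are i.i.d.\ real or complex random variables with $\E x_{11}=0$, $\E|x_{11}|^2=1$ and $\E|x_{11}|^4<\infty$;
\item[(b)] for $k\le n$, $B_k$ is a nonrandom $n\times m_k$ matrix, where $B_k$ and $m_k$ may depend on $n$, and $x_k=(x_{1k},\dots,x_{m_kk})'$;
\item[(c)] the matrices $\Sigma_k=B_kB_k^*$ satisfy $\|\Sigma_k\|\le M$ for a constant $M$.
\end{itemize}
Then we say that $W_n=n^{-1/2}(B_1x_1,\dots,B_nx_n)$ follows the square DCM.
\end{definition}

For $t>0$, $r\in(0,\infty)^n$ and $\beta\in[0,1]^n$, put $R=\diag(r_1,\dots,r_n)$ and
\begin{align}
\Psi(t,r,\beta)&=\frac1n\log\det\Big(tR+\frac1n\sum_{k=1}^nr_k\beta_k\Sigma_k\Big)-\frac1n\sum_{k=1}^n(\log r_k+\beta_k),\notag\\
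L_n(t)&=\inf_{r}\,\max_{\beta}\,\Psi(t,r,\beta).\label{L}
\end{align}
By Lemma \ref{convex}, $L_n(|z|^2)$ is the logarithmic potential of a rotation invariant probability measure $\mu_n$ on $\{|z|^2\le M\}$. It is given by the right derivative
\begin{equation}\label{mu}
\mu_n\{|z|^2\le t\}=tL_n'(t+),\qquad t>0.
\end{equation}

\begin{thm}\label{main}
Let $W_n$ follow the square DCM. For every bounded continuous function $\varphi$ on $\C$,
$$\int\varphi\,d\mu^{W_n}-\int\varphi\,d\mu_n\longrightarrow0$$
in probability. If $\max_km_k=O(n)$, the convergence is almost sure.
\end{thm}

The theorem rests on two estimates for small singular values.

\begin{thm}\label{small}
Let $W_n$ follow the square DCM and let $0<\omega<1$. There are $C,\alpha>0$, depending only on $\omega$, $M$ and the law of $x_{11}$, such that the following hold.
\begin{itemize}
\item[(i)] With probability tending to one,
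$$\smin(W_n-z)\ge\exp\big(-(\log n)^C\big)$$
simultaneously for all $z$ with $|z|\ge\omega$ at distance at least $1/n$ from the eigenvalues of $W_n$. If $\max_km_k=O(n)$, this holds almost surely for all large $n$.
\item[(ii)] For $\omega\le|z|\le1/\omega$ and $\eta\ge n^{-1/4}$,
$$\E\,\frac1n\sum_{j=1}^n\frac{\eta^2}{s_j^2(W_n-z)+\eta^2}\le C\eta^{\alpha}.$$
\end{itemize}
\end{thm}

\begin{remark}
The singular value theorem permits an additive deterministic matrix. Theorem \ref{main} does not. Let $A_n$ have ones just above the diagonal and zeros elsewhere. Let $x_{11}=\pm1$, $B_1=2^{-1/2}(e_n,e_n)$ and $B_k=0$ for $k>1$, where $e_1,\dots,e_n$ is the standard basis. The eigenvalues of $A_n+W_n$ are the $n$th roots of $(x_{11}+x_{21})/\sqrt{2n}$. With probability $1/2$ they all vanish, and otherwise they all lie near the unit circle. So no deterministic equivalent exists.
\end{remark}

\begin{remark}
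We do not claim that four moments are necessary for Theorem \ref{main}; two suffice when all $B_k=I$. Condition (c) also excludes sparse profiles, in which the entry variances are much larger than $1/n$.
\end{remark}

Both parts of Theorem \ref{small} are proved by deleting indices. We first show that an almost invariant subspace with eigenvalues away from zero is seen by a positive proportion of the covariances $\Sigma_k$. A column that sees it is unlikely to take part in an almost linear dependence. All such indices can therefore be deleted, and the remaining principal submatrix is still almost singular. This cannot be repeated more than a bounded number of times.

For discrete entries, one spectral parameter gives too little anticoncentration for this argument. A failure of (i), however, makes the matrix almost singular on a whole disc, and $d$ points of that disc give a probability $e^{-cd}$. The deleted sets are random, but they take few values once all columns but one are fixed. We absorb their number by increasing $d$ at each deletion.

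Several ingredients have precedents. Conditioning on all columns but one, and treating sparse vectors separately, are standard; see \citet{RV}. \citet{Cook} uses the fact that the shift $z$ dominates small principal submatrices. The infimum in \eqref{L} has the form of the capacity of \citet{Gur}, and \citet{MS} relate capacities to determinants of free operators. The choice of parameters in Lemma \ref{reg} is in the spirit of the adaptive interpolation of \citet{BM}.

Section 2 computes $\mu_n$ in several cases. Section 3 proves the two theorems, and Section 4 collects the auxiliary lemmas.

\section{Applications of the model}

\subsection{A system of equations for $\mu_n$}
The measure can be read off from a solution of the stationarity equations of \eqref{L}.

\begin{prop}\label{system}
Let $t>0$. Suppose that $r\in(0,\infty)^n$, $\beta\in[0,1]^n$ and $Q=(tR+\frac1n\sum_kr_k\beta_k\Sigma_k)^{-1}$ satisfy
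\begin{equation}\label{eqs}
\frac1{r_k}=\frac1n\tr\Sigma_kQ,\qquad\beta_k=1-tr_kQ_{kk},\qquad k=1,\dots,n.
\end{equation}
Then, with $\bar\beta=\frac1n\sum_k\beta_k$,
$$\mu_n\{|z|^2<t\}\le1-\bar\beta\le\mu_n\{|z|^2\le t\}.$$
\end{prop}

\begin{proof}
At $(t,r,\beta)$ the derivatives of $\Psi$ in $\beta_k$ and in $\log r_k$ vanish, and the derivative in $\log t$ is $1-\bar\beta$. Concavity in $\beta$ gives $L_n(t)\le\Psi(t,r,\beta)$. Joint convexity in $(\log t,\log r)$, proved in Lemma \ref{convex}, gives for all $t'>0$
$$L_n(t')\ge\inf_{r'}\Psi(t',r',\beta)\ge\Psi(t,r,\beta)+(1-\bar\beta)\log(t'/t).$$
Thus $1-\bar\beta$ is a subgradient of $L_n$ as a function of $\log t$, and \eqref{mu} applies.
\end{proof}

Suppose, for example, that all $\Sigma_k$ equal $\Sigma$, and let $0<t<\frac1n\tr\Sigma$. Let $b(t)\in(0,1)$ solve $\frac1n\tr\Sigma(t+b\Sigma)^{-1}=1$. Then $r_k=1$ and $\beta_k=1-t[(t+b\Sigma)^{-1}]_{kk}$ solve \eqref{eqs}, so $\mu_n\{|z|^2\le t\}=1-b(t)$.

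If $\Sigma/2$ is a projection with all diagonal entries equal to $1/2$, then half of the mass of $\mu_n$ is at zero and half is uniform on the unit disc. Yet every entry of $W_n$ has variance $1/n$. So $\mu_n$ depends on the correlations and not only on the variances.

\subsection{Application to the circular law}

\begin{cor}\label{circ}
Let $W_n$ follow the square DCM, with
\begin{equation}\label{ds}
\frac1n\sum_{k=1}^n\Sigma_k=I,\qquad\tr\Sigma_k=n\quad(1\le k\le n).
\end{equation}
Then $\mu^{W_n}$ converges weakly to the uniform law on the unit disc, in probability, and almost surely if $\max_km_k=O(n)$.
\end{cor}

\begin{proof}
For $0<t<1$, the values $r_k=1$, $\beta_k=1-t$ and $Q=I$ solve \eqref{eqs}.
\end{proof}

For instance, $\Sigma_k/2$ may be the projection onto any subspace of dimension $n/2$, provided that these projections average to $I/2$.

\subsection{Application to variance profiles}
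Take $B_k=\diag(\sigma_{1k},\dots,\sigma_{nk})$. Theorem \ref{main} gives an almost sure deterministic equivalent for every uniformly bounded profile and every fixed entry law satisfying (a).

Suppose that $\mathcal V=(\sigma_{jk}^2/n)$ is irreducible. For $t>0$ below its spectral radius, \citet{CHNR} construct positive vectors $\mathsf q,\tilde{\mathsf q}$ with
$$\mathsf q_k=\frac{(\mathcal V'\mathsf q)_k}{t+(\mathcal V\tilde{\mathsf q})_k(\mathcal V'\mathsf q)_k},\qquad
\tilde{\mathsf q}_k=\frac{(\mathcal V\tilde{\mathsf q})_k}{t+(\mathcal V\tilde{\mathsf q})_k(\mathcal V'\mathsf q)_k}.$$
Their measure gives mass $1-\frac1n\mathsf q'\mathcal V\tilde{\mathsf q}$ to $\{|z|^2\le t\}$. The values $r_k=1/(\mathcal V'\mathsf q)_k$, $\beta_k=\tilde{\mathsf q}_k/r_k$ and $Q=\diag(\mathsf q)$ solve \eqref{eqs}, so their measure is $\mu_n$. For a fixed entry law, their convergence theorem therefore holds without admissibility, with four moments, and almost surely.

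\subsection{Application to products}
Fix $l\ge2$. Let $W^{(1)},\dots,W^{(l)}$ be independent and follow the square DCM with a common entry law. Place $W^{(i)}$ in block $(i,i+1)$, modulo $l$, of an $ln\times ln$ matrix whose other blocks vanish. This matrix is distributed as a square DCM, with singular covariances of norm at most $lM$. Its $l$th power is block diagonal, and each block has the eigenvalues of $W^{(1)}\cdots W^{(l)}$.

The ESD of the product is thus approximated in probability by the image, under $z\mapsto z^l$, of the measure \eqref{mu} of the block matrix. If every factor satisfies \eqref{ds}, so does the block matrix, and the limit is the $l$th power of the circular law. For i.i.d.\ entries this limit is known; see \citet{OS}.

\section{Proof of the main theorems}

We write $W=W_n$ and denote its columns by $w_k$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $S\subset[n]=\{1,\dots,n\}$ we regard $\C^S$ as a subspace of $\C^n$, and extend matrices on $\C^S$ by zero. The principal submatrix of $W$ indexed by $S$ is $W_S$, and
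$$\Gamma_S=\frac1n\sum_{k\in S}\Sigma_k .$$

Multiplying all $B_k$ by a constant dilates $\mu^W$ and $\mu_n$ alike, so we assume $M=1$. Nothing is lost in Theorem \ref{small} either: we prove (i) with $n^{-3/2}$ in place of $1/n$, and the left side of (ii) increases with $\eta$.

The constants $C,c>0$ may change from line to line and may depend on $\omega$ and the law of $x_{11}$. We always take $n$ large. We call a sequence of events \emph{typical} if their probabilities tend to one uniformly in the $B_k$ and if, when $\max_km_k=O(n)$, almost surely all but finitely many of them occur.

\subsection{A bound on the spectral norm of $W$}

\begin{lemma}\label{norm}
There is an absolute constant $C_0\ge1$ such that the events $\{\|W\|\le C_0\}$ are typical.
\end{lemma}

\begin{proof}
Let $x'_{jk}$ be the centered version of $x_{jk}\mathbf 1(|x_{jk}|\le n^{1/3})$, and let $x''_{jk}=x_{jk}-x'_{jk}$. Split $W=W'+W''$ accordingly. Let $b_{jk}$ be the $j$th column of $B_k$.

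We have $W'=\sum Z_{jk}$ with $Z_{jk}=n^{-1/2}x'_{jk}b_{jk}e_k^*$. Symmetrization gives $\E\|W'\|\le\sqrt{2\pi}\,\E\|\sum g_{jk}Z_{jk}\|$, where the $g_{jk}$ are independent standard normal variables. Apply Lemma \ref{bbvh} conditionally on the $Z_{jk}$. Since $|x'_{jk}|\le2n^{1/3}$, we have $v^2\le4n^{-1/3}$. Both $\sum Z_{jk}Z_{jk}^*$ and $\sum Z_{jk}^*Z_{jk}$ have expectation of norm at most $1$ and summands of norm at most $4n^{-1/3}$. So $\E\sigma^2\le3+o(1)$ by Lemma \ref{chernoff}, and $\limsup\E\|W'\|$ is at most an absolute constant. The norm $\|W'\|$ is a convex $n^{-1/2}$-Lipschitz function of the $x'_{jk}$. By Lemma \ref{tal},
$$\P(\|W'\|>\E\|W'\|+1)\le C\exp(-cn^{1/3}).$$

Next, $\E|x''_{11}|^2\le Cn^{-2/3}$ and $\E|x''_{11}|^4\to0$. Using independence for $k\ne l$ and \eqref{quad} for $k=l$, we get
$$\E\|W''\|^4\le\sum_{k,l}\E|(w''_k)^*w''_l|^2\le2n(\E|x''_{11}|^2)^2+C\,\E|x''_{11}|^4\longrightarrow0 .$$
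This proves the statement in probability.

Now suppose that $m_k\le Cn$. The centering constant is $O(1/n)$, so it contributes to $W''$ a matrix of Frobenius norm $O(n^{-1/2})$. The rest of $W''$ is $n^{-1/2}\sum_{\mathcal H}x_{jk}b_{jk}e_k^*$, where $\mathcal H=\{(j,k):|x_{jk}|>n^{1/3}\}$. Its norm is at most
$$n^{-1/2}\max_{j\le Cn,\,k\le n}|x_{jk}|\ \Big\|\sum_{\mathcal H}b_{jk}b_{jk}^*\Big\|^{1/2}\Big\|\sum_{\mathcal H}e_ke_k^*\Big\|^{1/2}.$$
Each of the two sums has expectation of norm $O(n^{-1/3})$. By Lemma \ref{chernoff}, each has norm above $9$ with probability $O(n^{-2})$. The normalized maximum tends to zero almost surely, by the fourth moment assumption and the Borel--Cantelli lemma along $n=2^i$. Hence $\|W''\|\to0$ almost surely.
\end{proof}

\subsection{Truncation and almost invariant subspaces}

\begin{lemma}\label{expand}
For each $\omega\in(0,1)$ there are $\kappa\in(0,1)$, depending only on $\omega$ and the law of $x_{11}$, and typical events $\cE_n$ on which $\|W\|\le C_0$ and the following holds. Let $S\subset[n]$ and $d\ge1$. Let $U$ have $d$ orthonormal columns in $\C^S$, and let $T$ be a $d\times d$ matrix whose eigenvalues all have modulus at least $\omega$. Then
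\begin{equation}\label{exp}
\|W_S^*U-UT\|\le\kappa\quad\Longrightarrow\quad\tr U^*\Gamma_SU\ge\kappa d.
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma=\omega^2/(16C_0)$. Let $\widehat W$ be built from the centered versions of $x_{jk}\mathbf 1(|x_{jk}|\le K)$. Fix $K$ so large that the remainders have variance at most $\gamma^2/C_0^2$. By Lemma \ref{norm}, the bounds $\|W\|\le C_0$ and $\|W-\widehat W\|\le\gamma$ are typical. For fixed $u,v\in\C^n$, Hoeffding's inequality gives
\begin{equation}\label{hoef}
\P(|u^*\widehat Wv|>s)\le4\exp\Big(-\frac{cns^2}{K^2\sum_k|v_k|^2u^*\Sigma_ku}\Big).
\end{equation}
We draw two consequences, each of which fails with exponentially small probability.

First, for a small constant $\delta>0$,
\begin{equation}\label{sparse}
\text{all submatrices of $\widehat W$ with at most $\delta n$ rows and columns have norm}\le\gamma .
\end{equation}
Indeed, the unit spheres of the coordinate subspaces of dimension $\lfloor\delta n\rfloor$ have $1/4$-nets of total size at most $\exp(Cn\delta\log(e/\delta))$. For unit vectors and $s=\gamma/2$, the bound \eqref{hoef} is at most $4\exp(-cn\gamma^2/K^2)$.

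Second, for a large constant $K_0$,
\begin{equation}\label{l1}
\sum_{k\in S}|(\widehat W^*u)_k|\le K_0\sqrt n\,|\Gamma_S^{1/2}u|\qquad\text{for all }S\subset[n],\ u\in\C^n .
\end{equation}
The left side is at most $\sqrt2\max_v|u^*\widehat Wv|$ over $v\in\{\pm1,\pm i\}^S$, and it vanishes on the kernel of $\Gamma_S$. For such $v$ we have $\sum_k|v_k|^2u^*\Sigma_ku=n|\Gamma_S^{1/2}u|^2$. Modulo this kernel, the set $\{|\Gamma_S^{1/2}u|\le1\}$ has a $1/2$-net in its own norm with at most $5^{2n}$ points. Apply \eqref{hoef} with $s=K_0\sqrt n/3$, and sum over the $2^n4^n5^{2n}$ choices of $S$, $v$ and a net point. This proves \eqref{l1}.

Let $\cE_n$ be the event that the two norm bounds, \eqref{sparse} and \eqref{l1} hold. A vector of $\ell^1$ norm $\lambda$ has at most $\delta n$ coordinates larger than $\lambda/(\delta n)$ in modulus, and the other coordinates have Euclidean norm at most $\lambda/\sqrt{\delta n}$. Put $K_1=K_0/\sqrt\delta$. On $\cE_n$, every $u\in\C^S$ therefore has a set $I(u)$ of at most $\delta n$ indices such that
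$$|(W_S^*u)_{S\setminus I(u)}|\le\gamma|u|+K_1|\Gamma_S^{1/2}u|.$$
Use this for $u$ and for $y=W_S^*u$. By \eqref{sparse},
$$|(W_S^*y)_{I(y)}|\le2\gamma|y|+C_0|y_{S\setminus I(u)}|.$$
Together these bounds give
\begin{equation}\label{square}
|(W_S^*)^2u|\le4C_0\gamma|u|+C_0K_1|\Gamma_S^{1/2}u|+K_1|\Gamma_S^{1/2}W_S^*u| .
\end{equation}

Assume now the hypothesis of \eqref{exp}. Then $\|T\|\le2C_0$ and $\|(W_S^*)^2U-UT^2\|\le3C_0\kappa$. Schur's inequality gives $\|T^2\|_F\ge\omega^2\sqrt d$. Also
$$\|\Gamma_S^{1/2}W_S^*U\|_F\le2C_0\|\Gamma_S^{1/2}U\|_F+\kappa\sqrt d .$$
Applying \eqref{square} to the columns of $U$, we obtain
$$3C_0K_1\|\Gamma_S^{1/2}U\|_F\ge\Big(\frac34\omega^2-(3C_0+K_1)\kappa\Big)\sqrt d .$$
For small $\kappa$ this implies the conclusion.
\end{proof}

\subsection{The proof of Theorem \ref{small}(i)}
Let $q=\lfloor2/\kappa\rfloor+1$. For $0\le j\le q$ define
$$d_j=\lceil\log^2n\rceil^{3^j},\qquad\eps_j=\exp(-2^{q-j}d_q),\qquad\rho_j=n^{-8-4j},$$
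and put $N=\eps_q^{-1/2}$. For $j<q$ we have $d_{j+1}=d_j^3$ and $\eps_j=\eps_{j+1}^2$, and $n^{Cd_j}\le N$ for any fixed $C$. Let $\cG_j$ be the set of points of $\rho_j(\mathbb Z+i\mathbb Z)$ of modulus at most $C_0+1$. It has at most $n^C$ elements.

Call $(S,\zeta)$ a \emph{bad pair of level $j$} if $S\ne\emptyset$, $\zeta\in\cG_j$, and
$$|z|\ge\omega\quad\text{and}\quad\smin(W_S-z)\le\eps_j\qquad\text{whenever }|z-\zeta|\le\rho_j .$$
On $\cE_n$, any $z$ with $\smin(W_S-z)\le1$ has modulus at most $C_0+1$. We shall prove that
\begin{equation}\label{nobad}
\P\big(\cE_n\text{ holds and some }([n],\zeta)\text{ is a bad pair of level }0\big)\le e^{-c\log^2n}.
\end{equation}

We use an elementary fact about $G(z)=(W_S-z)^{-1}$. Let $\cZ$ consist of the zeros of $\det(W_S-z)$ and of those cofactors that do not vanish identically. Then $|\cZ|\le n^3$. Factoring these polynomials shows that, for all $a,b\in S$,
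\begin{equation}\label{freeze}
\tfrac12|G_{ab}(\zeta)|\le|G_{ab}(z)|\le2|G_{ab}(\zeta)|\qquad\text{if }\zeta\notin\cZ,\ |z-\zeta|\le n^{-2}\dist(\zeta,\cZ).
\end{equation}

\subsubsection{From a bad pair to an almost invariant subspace}
Work on $\cE_n$. Let $(S,\zeta)$ be a bad pair of level $j<q$, and write $d=d_j$. At least $cn^8$ points of $\cG_{j+1}$ lie within $\rho_j/2$ of $\zeta$, and at most $Cn^7$ of them lie within $n^2\rho_{j+1}$ of $\cZ$. Let $\zeta'$ be one of the others, and let $D'=\{|z-\zeta'|\le\rho_{j+1}\}$. Choose $a,b\in S$ maximizing $g=|G_{ab}(\zeta')|$, so that $g\ge1/(n\eps_j)$. All choices are made according to a fixed ordering.

For $z\in D'$ set $u(z)=G(z)^*e_a/g$ and $v(z)=G(z)e_b/g$. Then
\begin{equation}\label{null}
(W_S-z)^*u(z)=e_a/g,\qquad(W_S-z)v(z)=e_b/g,\qquad1/g\le n\eps_j .
\end{equation}
By \eqref{freeze}, all coordinates of $u(z)$ and $v(z)$ have modulus at most $2$, while $|u_b(z)|\ge1/2$ and $|v_a(z)|\ge1/2$.

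For $h=1,\dots,d$ put $z_h=\zeta'+h\rho_{j+1}/d$, and let
$$V=(u(z_1),\dots,u(z_d)),\qquad\Lambda=\diag(\bar z_1,\dots,\bar z_d).$$
Then $\|W_S^*V-V\Lambda\|\le n^2\eps_j$. We claim that $|Vy|\ge1/N$ for every unit vector $y\in\C^d$. Choose $h$ with $|y_h|\ge d^{-1/2}$, and let
$$p(s)=\prod_{l\ne h}\frac{s-\bar z_l}{\bar z_h-\bar z_l}.$$
The points $z_l$ are bounded and $n^{-C}$-separated. Hence $\|p(W_S^*)\|\le n^{Cd}$, and telescoping over the factors gives $\|p(W_S^*)V-Vp(\Lambda)\|\le n^{Cd}\eps_j$. Since $Vp(\Lambda)y=y_hu(z_h)$, it follows that
$$\frac1{2\sqrt d}\le n^{Cd}(|Vy|+\eps_j).$$
As $4\sqrt d\,n^{Cd}\le N$ and $\eps_j\le1/N$, the claim follows.

Let $F=(V^*V)^{-1/2}$, $U=VF$ and $T=F^{-1}\Lambda F$. Then $\|F\|\le N$, $U^*U=I$, and $\|W_S^*U-UT\|\le n^2\eps_jN\le\kappa$. By \eqref{exp}, $\frac1n\sum_{k\in S}\tr U^*\Sigma_kU\ge\kappa d$. Each trace is at most $d$, so
\begin{equation}\label{J}
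J=\{k\in S:\tr(\Sigma_kUU^*)\ge\kappa d/2\}\qquad\text{satisfies}\qquad|J|\ge\kappa n/2 .
\end{equation}

\subsubsection{Deleting indices}
Suppose first that $|v_k(\zeta')|\le\eps_{j+1}/n$ for all $k\in J$. Then $S'=S\setminus J$ contains $a$. For $z\in D'$, the restriction $v'$ of $v(z)$ to $S'$ has norm at least $1/2$. By \eqref{freeze} and \eqref{null},
$$|(W_{S'}-z)v'|\le n\eps_j+2C_0n^{-1/2}\eps_{j+1}\le\eps_{j+1}/2 .$$
So $(S',\zeta')$ is a bad pair of level $j+1$, and we continue from it.

Otherwise there is $k\in J$ with
\begin{equation}\label{stop}
|v_k(z_h)|\ge\eps_{j+1}/(2n),\qquad h=1,\dots,d .
\end{equation}
In this case we say that the procedure \emph{stops at $(j,k)$}.

Start from a bad pair $([n],\zeta)$ of level $0$. By \eqref{J}, $q$ deletions would remove more than $n$ indices. The procedure therefore stops at some $(j,k)$ with $j<q$.

Fix such a pair $(j,k)$, and fix all the vectors $x_l$ with $l\ne k$. It remains to bound the probability, over $x_k$, of stopping at $(j,k)$.

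\subsubsection{Counting the possible sets}
Let $\cS_i$ be the family of sets that can occur at level $i$ as $x_k$ varies. Thus $|\cS_0|\le1$. Fix $S\in\cS_i$ and the choices $\zeta'$ and $a$ made at level $i$. By \eqref{null}, $u(z_h)$ lies in
$$\{u\in\C^S:\ u^*(W_S-z_h)e_l=0\ \text{ for all }l\in S\setminus\{a,k\}\}.$$
This space does not depend on $x_k$. If these choices occur for some $x_k$, then $W_S-z_h$ is invertible for that $x_k$, so the space has dimension at most $2$. The range of $U$ thus lies in a space of dimension at most $2d_i$ that does not depend on $x_k$. Consequently $UU^*$ lies in a fixed real vector space of dimension at most $4d_i^2$.

The maps $A\mapsto\tr\Sigma_lA$ are $n$ points in the dual of that space, and by \eqref{J} the set $J$ is cut out of them by a half-space. Half-spaces in $\mathbb R^m$ cut at most $(n+1)^{m+1}$ subsets from $n$ points \citep{Sauer}. Hence
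$$|\cS_{i+1}|\le|\cS_i|\,n^C(n+1)^{4d_i^2+1}.$$
Since $d_{i+1}=d_i^3$ and $d_i\ge\log^2n$, we conclude that
\begin{equation}\label{entropy}
\log|\cS_j\times\cG_{j+1}|\le o(d_j),
\end{equation}
uniformly in the fixed vectors.

\subsubsection{The probability of stopping}
Fix $(S,\zeta')\in\cS_j\times\cG_{j+1}$, and define $d=d_j$ and $z_1,\dots,z_d$ as before. A \emph{witness} is a pair $(\tilde V,\tilde F)$, where $\tilde V$ has columns $\tilde u_1,\dots,\tilde u_d\in\C^S$ and $\tilde F$ is $d\times d$, such that
\begin{itemize}
\item the entries of $\tilde V$ have modulus at most $2$, and $\|\tilde F\|\le N$;
\item $|\tilde u_h^*(W_S-z_h)e_l|\le n\eps_j$ for all $h\le d$ and $l\in S\setminus\{k\}$;
\item $\tilde U=\tilde V\tilde F$ has orthonormal columns, and $\|\tilde U^*B_k\|_F^2\ge\kappa d/2$.
\end{itemize}
These conditions do not involve $x_k$. For each $(S,\zeta')$ that has a witness, select one in advance.

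Suppose that the procedure stops at $(j,k)$ with these $S$ and $\zeta'$. Then $(V,F)$ is a witness, so some witness $(\tilde V,\tilde F)$ has been selected. By \eqref{null},
$$\sum_{l\in S}v_l(z_h)\,\tilde u_h^*(W_S-z_h)e_l=\tilde u_h^*e_b/g .$$
The right side, and each term with $l\neq k$, has modulus at most $2n\eps_j$. So \eqref{stop} gives
$$|\tilde u_h^*(w_k-z_he_k)|\le4n^3\eps_j/\eps_{j+1}=4n^3\eps_{j+1},\qquad h=1,\dots,d .$$
Multiply this vector of $d$ numbers by $\sqrt n\,\tilde F^*$. The result is
$$|\tilde U^*B_kx_k-y|\le4n^4N\eps_{j+1}\le1,$$
where $y=\sqrt n\,\tilde F^*(z_h\tilde u_h^*e_k)_{h\le d}$ does not depend on $x_k$. By Lemma \ref{ball}, this event has probability at most $Ce^{-cd_j}$. Sum over $(S,\zeta')$ using \eqref{entropy}, integrate over the other columns, and sum over $(j,k)$. This proves \eqref{nobad}.

\subsubsection{From one point to a disc}
On $\cE_n$, suppose that $|z_*|\ge2\omega$, that $z_*$ is at distance at least $n^{-3/2}$ from the spectrum of $W$, and that $\smin(W-z_*)\le\eps_0/(2n)$. Take $S=[n]$. Some entry of $G$ satisfies $|G_{ab}(z_*)|\ge2/\eps_0$.

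Since $|\cZ|\le n^3$, there is a circle centered at $z_*$, of radius less than $n^{-3/2}$, at distance at least $n^{-5}$ from $\cZ$. By the maximum principle, $|G_{ab}|\ge2/\eps_0$ at some point of this circle. By \eqref{freeze}, $|G_{ab}|\ge1/\eps_0$ within distance $n^{-7}$ of that point. This produces a bad pair $([n],\zeta)$ of level $0$.

The bound \eqref{nobad} is summable, $\eps_0/(2n)\ge\exp(-(\log n)^C)$, and $\omega$ is arbitrary. Theorem \ref{small}(i) follows. \qed

\subsection{The proof of Theorem \ref{small}(ii)}
Fix $z$ with $\omega\le|z|\le1/\omega$. For a nonrandom set $S$ put $H=W_S-z$ and
$$P=\eta^2(HH^*+\eta^2)^{-1},\qquad\tilde P=\eta^2(H^*H+\eta^2)^{-1},\qquad\delta(S,\eta)=\frac1n\E\tr P .$$
Note that $\tr P=\tr\tilde P$ and $\delta(S,\eta)\le1$. This time the deleted sets will be nonrandom.

\begin{lemma}\label{peel}
There is a constant $C_1\ge1$ with the following property. If $\eta\ge n^{-1/4}$ and $\delta=\delta(S,\eta)\ge C_1\eta$, then some $S'\subset S$ satisfies
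$$|S'|\le|S|-\kappa n/4,\qquad\delta(S',C_1\eta/\delta)\ge\delta/4 .$$
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_1$. We have $\P(\cE_n)\ge1/2$ and $n^{-1/2}\le\eta^2\le\delta/C_1$.

On $\cE_n$, apply \eqref{exp} with $d=1$. Every unit eigenvector $u$ of $HH^*$ with eigenvalue at most $\kappa^2$ satisfies $u^*\Gamma_Su\ge\kappa$. On the other eigenvectors, $P$ is at most $\eta^2/\kappa^2$. Hence $\frac1n\tr(\Gamma_S-\kappa)P\ge-\eta^2/\kappa$ on $\cE_n$. By Lemma \ref{trace} this variable has variance $O(1/n)$, so its expectation is at least $-C\eta^2$.

Put $\gamma_k=\frac1n\E\tr\Sigma_kP$, so that $\gamma_k\le\delta$. For large $C_1$ we have shown that $\frac1n\sum_{k\in S}\gamma_k\ge\kappa\delta/2$. Thus
$$J=\{k\in S:\gamma_k\ge\kappa\delta/4\}$$
has at least $\kappa n/4$ elements.

Let $h_k=He_k$ and $P_k=\eta^2(HH^*-h_kh_k^*+\eta^2)^{-1}$. The Sherman--Morrison formula gives
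$$\tilde P_{kk}=\frac{\eta^2}{\eta^2+h_k^*P_kh_k}.$$
By Lemma \ref{trace}, $h_k^*P_kh_k$ differs from $|z|^2e_k^*P_ke_k+\gamma_k$ by $O(n^{-1/2})$ in $L^2$. For $k\in J$, Chebyshev's inequality then yields
\begin{equation}\label{diag}
\E\tilde P_{kk}\le\frac{8\eta^2}{\kappa\delta}+\frac C{n\delta^2}\le\frac{C\eta^2}\delta .
\end{equation}

Put $S'=S\setminus J$, $H'=W_{S'}-z$ and $\eta'=C_1\eta/\delta\le1$. Let $A$ be the compression of $\tilde P$ to $\C^{S'}$. Since $0\le A\le I$,
$$\tr\eta'^2(H'^*H'+\eta'^2)^{-1}\ge\tr A-\eta'^{-2}\tr H'AH'^* .$$
We have $\tr A=\tr P-\sum_{k\in J}\tilde P_{kk}$, and on $\cE_n$
$$\tr H'AH'^*\le2\|H\tilde P^{1/2}\|_F^2+2\|H\|^2\sum_{k\in J}\tilde P_{kk}\le2n\eta^2+C\sum_{k\in J}\tilde P_{kk}.$$
Moreover, $\E[\frac1n\tr P;\cE_n]\ge\delta/2-Cn^{-1/2}\ge\delta/3$. Taking expectations over $\cE_n$ and using \eqref{diag}, we find
$$\delta(S',\eta')\ge\frac\delta3-\frac{C\eta^2}{\delta\eta'^2}=\frac\delta3-\frac{C\delta}{C_1^2}\ge\frac\delta4 .\qedhere$$
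\end{proof}

Start with $S_0=[n]$ and $\eta_0=\eta\in[n^{-1/4},1]$, and apply the lemma for as long as possible. This gives sets $S_j$ and numbers
$$\delta_j=\delta(S_j,\eta_j)\ge4^{-j}\delta_0,\qquad\eta_{j+1}=C_1\eta_j/\delta_j\ge\eta_j .$$
The hypothesis $\delta_j\ge C_1\eta_j$ must fail at some $j\le4/\kappa$. For that $j$ we have $1<\eta_{j+1}\le\eta(C/\delta_0)^{j+1}$. Hence $\delta_0\le C\eta^\alpha$ with $\alpha=\kappa/(4+\kappa)$. The cases of $\eta>1$ and of bounded $n$ are covered by enlarging $C$. \qed

\subsection{The proof of Theorem \ref{main}}
Write $t=|z|^2$, $h_k=w_k-ze_k$ and
$$\ell_\eta(z)=\frac1n\log\det\Big(\eta^2+\sum_{k=1}^nh_kh_k^*\Big).$$
Thus $\ell_0$ is the potential of $\mu^W$. For $\eta>0$ define
\begin{align*}
\Phi_\eta(r,\beta)&=\frac1n\log\det\Big(\eta^2+tR+\frac1n\sum_kr_k\beta_k\Sigma_k\Big)-\frac1n\sum_k\big(\log r_k+\beta_k(1-r_k)\big),\\
L_{n,\eta}(t)&=\inf_{r\in(0,1]^n}\ \max_{\beta\in[0,1]^n}\Phi_\eta(r,\beta).
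\end{align*}
By Lemma \ref{convex}, $\Phi_\eta$ is convex in $\log r$ and concave in $\beta$. It is continuous, and $\beta$ ranges over a compact convex set. The minimax theorem of \citet{Sion} therefore gives $L_{n,\eta}=\sup_\beta\inf_r\Phi_\eta$.

\subsubsection{The regularized determinant}

\begin{lemma}\label{reg}
For $\eta>0$ and $0<|z|\le1/\omega$, we have $|\E\ell_\eta(z)-L_{n,\eta}(t)|\le C_\eta n^{-1/2}$.
\end{lemma}

\begin{proof}
For $k=1,\dots,n$ in turn, we replace $h_kh_k^*$ by $A_k=r_k(te_ke_k^*+\beta_k\Sigma_k/n)$, with nonrandom $r_k\in(0,1]$ and $\beta_k\in[0,1]$. Put
$$\Theta_k=\E\log\det\Big(\eta^2+\sum_{l\le k}A_l+\sum_{l>k}h_lh_l^*\Big)-\sum_{l\le k}\big(\log r_l+\beta_l(1-r_l)\big).$$
Then $\Theta_0=n\E\ell_\eta$ and $\Theta_n=n\Phi_\eta(r,\beta)$. Let
$$G=\Big(\eta^2+\sum_{l<k}A_l+\sum_{l>k}h_lh_l^*\Big)^{-1},\qquad\theta=tG_{kk},\qquad\gamma=\frac1n\E\tr\Sigma_kG .$$
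The number $\gamma\ge0$ depends only on the parameters with index less than $k$.

Adding $h_kh_k^*$ to $G^{-1}$ raises the log-determinant by $\log(1+h_k^*Gh_k)$. By Lemma \ref{trace}, the mean of this increment is $\E\log(1+\gamma+\theta)+O_\eta(n^{-1/2})$.

Adding $r_kte_ke_k^*$ instead raises the log-determinant by $\log(1+r_k\theta)$, and changes $G$ by a matrix of rank one and norm at most $\eta^{-2}$. The further addition of $r_k\beta_k\Sigma_k/n$ then contributes $r_k\beta_k\frac1n\tr\Sigma_kG+O_\eta(1/n)$. Therefore
\begin{equation}\label{incr}
\Theta_k-\Theta_{k-1}=\E\log\frac{1/r_k+\theta}{1+\gamma+\theta}+\beta_k\big(r_k(1+\gamma)-1\big)+O_\eta(n^{-1/2}),
\end{equation}
uniformly in the parameters.

Given $\beta$, choose successively $r_k=1/(1+\gamma)$. Both main terms in \eqref{incr} vanish, so $\E\ell_\eta\ge\inf_r\Phi_\eta(r,\beta)-C_\eta n^{-1/2}$.

Given $r$, choose successively $\beta_k=0$ if $r_k(1+\gamma)\le1$, and $\beta_k=1$ otherwise. In the first case the logarithm in \eqref{incr} is nonnegative. In the second it is at least $-\log(r_k(1+\gamma))\ge1-r_k(1+\gamma)$. In both cases the main terms have a nonnegative sum, so $\E\ell_\eta\le\max_\beta\Phi_\eta(r,\beta)+C_\eta n^{-1/2}$. The minimax identity completes the proof.
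\end{proof}

\subsubsection{Removing the regularization}
Let $\omega\le|z|\le1/\omega$. The derivative of $\E\ell_\eta$ in $\log\eta$ is $2\delta([n],\eta)$, which increases with $\eta$. By Theorem \ref{small}(ii),
\begin{equation}\label{tail}
0\le\E\ell_\eta-\E\ell_{\eta'}\le C\eta^\alpha+Cn^{-\alpha/4}\log(1/\eta'),\qquad0<\eta'<\eta\le1 .
\end{equation}
We claim that also
\begin{equation}\label{dettail}
0\le L_{n,\eta}(t)-L_n(t)\le C\eta^\alpha .
\end{equation}

First, $L_{n,\eta}\downarrow L_n$ as $\eta\downarrow0$. Indeed, $\Phi_\eta\ge\Psi$. Conversely, for fixed $r\in(0,\infty)^n$, the function $\Phi_\eta(\lambda r,\cdot)$ tends uniformly to $\Psi(t,r,\cdot)$ when $\eta\downarrow0$ and then $\lambda\downarrow0$.

Next, fix $n$ and consider the square DCM of dimension $n\nu$ in which the column indexed by $(k,i)$, $i\le\nu$, uses the matrix $B_k\otimes I_\nu$. Its function $\max_\beta\Phi_\eta$ is convex in $\log r$ and invariant under permutations of the index $i$. So the infimum may be restricted to those $r_{k,i}$ that do not depend on $i$. For such $r$, the new $\Phi_\eta$ equals the old one evaluated at the averages $\frac1\nu\sum_i\beta_{k,i}$. The enlarged model thus has the same function $L_{n,\eta}$.

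Apply Lemma \ref{reg} and \eqref{tail} to the enlarged model, and let $\nu\to\infty$. This gives $L_{n,\eta}-L_{n,\eta'}\le C\eta^\alpha$. Letting $\eta'\downarrow0$ proves \eqref{dettail}.

Now put $\eta_n=n^{-1}\exp(-(\log n)^C)$, with the constant $C$ of Theorem \ref{small}(i). Combine Lemma \ref{reg}, \eqref{dettail} and \eqref{tail} with $\eta'=\eta_n$. Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain
$$\sup_{\omega\le|z|\le1/\omega}|\E\ell_{\eta_n}(z)-L_n(|z|^2)|\longrightarrow0 .$$
Removing the term $h_kh_k^*$ changes $n\ell_{\eta_n}$ by at most $\log(1+|h_k|^2/\eta_n^2)$, whose $L^4$ norm is at most $(\log n)^C$. Burkholder's inequality for the martingale that reveals one column at a time gives
$$\E|\ell_{\eta_n}(z)-\E\ell_{\eta_n}(z)|^4\le n^{-2}(\log n)^C .$$
This bound is summable and uniform in $|z|\le1/\omega$. Therefore
\begin{equation}\label{L1}
\int_{\omega\le|z|\le1/\omega}|\ell_{\eta_n}(z)-L_n(|z|^2)|\,d^2z\longrightarrow0\qquad\text{almost surely}.
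\end{equation}

\subsubsection{Completion of the proof of Theorem \ref{main}}
Let $\varphi$ be smooth and supported in a disc $D$. Take $\omega$ so small that $D\subset\{|z|\le1/\omega\}$. Work on the typical events on which $\|W\|\le C_0$ and the bound of Theorem \ref{small}(i) holds. Then $0\le\ell_{\eta_n}-\ell_0\le n^{-2}$ outside a set of area at most $\pi(\omega^2+1/n)$.

Both $\mu^W$ and $\mu_n$ are supported in $\{|z|\le C_0\}$. Their potentials are therefore bounded in $L^2(D)$ by a constant that does not depend on $n$ or $\omega$. By \eqref{L1} and the Cauchy--Schwarz inequality on the exceptional set,
$$\Big|\int\varphi\,d(\mu^W-\mu_n)\Big|=\frac1{4\pi}\Big|\int_D\Delta\varphi(z)\,\big(\ell_0(z)-L_n(|z|^2)\big)\,d^2z\Big|\le C_\varphi\,\omega+o(1),$$
where $C_\varphi$ does not depend on $\omega$. Let $\omega$ tend to zero along a sequence. Finally, approximate a continuous $\varphi$ uniformly on $\{|z|\le C_0\}$ by smooth compactly supported functions. This proves both modes of convergence. \qed

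\section{Lemmas}

\begin{lemma}[\citealp{BBvH}]\label{bbvh}
Let $Z_i$ be finitely many nonrandom $n\times n$ matrices, $n\ge2$, and let $g_i$ be independent real standard normal variables. Put
$$\sigma^2=\max\Big(\Big\|\sum_iZ_iZ_i^*\Big\|,\Big\|\sum_iZ_i^*Z_i\Big\|\Big),\qquad v^2=\sup_{\|T\|_F\le1}\sum_i|\tr Z_iT^*|^2 .$$
Then $\E\|\sum_ig_iZ_i\|\le2\sigma+C(\sigma v)^{1/2}(\log n)^{3/4}$, where $C$ is absolute.
\end{lemma}

\begin{lemma}[Matrix Chernoff inequality; \citealp{Tropp}]\label{chernoff}
Let $Z_i$ be finitely many independent nonnegative definite $n\times n$ matrices with $\|Z_i\|\le K$ and $\|\sum_i\E Z_i\|\le\nu$. For $s\ge\nu$,
$$\P\Big(\Big\|\sum_iZ_i\Big\|\ge s\Big)\le n(e\nu/s)^{s/K}.$$
\end{lemma}

\begin{lemma}[Talagrand's inequality; Theorem 2.1.13 of \citealp{Tao}]\label{tal}
Let $f$ be a convex $1$-Lipschitz function of independent complex variables of modulus at most $K$. Then $\P(|f-\E f|\ge Ks)\le Ce^{-cs^2}$ for $s>0$, with absolute constants.
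\end{lemma}

The next two lemmas are standard, and we include their proofs.

\begin{lemma}\label{ball}
Let $x$ have i.i.d.\ coordinates distributed as $x_{11}$. If $T$ is nonrandom with $\|T\|\le1$ and $\|T\|_F^2\ge h$, then $\P(|Tx-y|\le1)\le Ce^{-ch}$ for every vector $y$. The constants depend only on the law of $x_{11}$.
\end{lemma}

\begin{proof}
We may assume that $h$ is large. Choose $K$ so that the event $\{|x_{11}|\le K\}$ has probability at least $1/2$, and the conditional variance of $x_{11}$ on it is at least $1/2$. Let $I=\{j:|x_j|\le K\}$. Since $|Te_j|\le1$, Chernoff's inequality gives $\sum_{j\in I}|Te_j|^2\ge h/4$ outside an event of probability at most $e^{-h/16}$.

Condition on such a set $I$ and on the coordinates outside it. The function $f=|Tx-y|$ is convex and $1$-Lipschitz, and $\E f^2\ge h/8$. By Lemma \ref{tal} its variance is bounded, so $\E f\ge\sqrt h/4$. The same lemma now bounds $\P(f\le1)$.
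\end{proof}

\begin{lemma}\label{trace}
Let $P=\eta^2(A+\sum_lf_lf_l^*)^{-1}$ act on $\C^S$, where $A\ge\eta^2I$ is nonrandom and the $f_l$ are at most $n$ independent random vectors. Deleting one term changes $P$ by a matrix of rank and norm at most one. Moreover, ${\rm Var}(\tr TP)\le n\|T\|^2$ for nonrandom $T$. If $P$ is independent of $x_k$ and $h_k=w_k-ze_k$, then
$$\E\Big|h_k^*Ph_k-|z|^2e_k^*Pe_k-\frac1n\E\tr\Sigma_kP\Big|^2\le\frac{C(1+|z|^2)}n .$$
\end{lemma}

\begin{proof}
The first assertion follows from the Sherman--Morrison formula and $0\le P\le I$. The second then follows from the Efron--Stein inequality. For the third, recall that a vector $x$ with i.i.d.\ centered coordinates satisfies
\begin{equation}\label{quad}
{\rm Var}(x^*Tx)\le C\,\E|x_1|^4\,\|T\|_F^2
\end{equation}
with an absolute constant; see Lemma B.26 of \citet{BS}. Apply this conditionally with $T=B_k^*PB_k/n$, for which $\|T\|_F^2\le C/n$. Then use the second assertion, and $\E|e_k^*Pw_k|^2\le C/n$ for the cross terms.
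\end{proof}

\begin{lemma}\label{convex}
For $\eta\ge0$, the function $\log\det(\eta^2+tR+\frac1n\sum_kr_k\beta_k\Sigma_k)$ is concave in $\beta$ and jointly convex in $(\log t,\log r_1,\dots,\log r_n)$. Formula \eqref{mu} defines a rotation invariant probability measure on $\{|z|^2\le M\}$, whose potential at $z\ne0$ is $L_n(|z|^2)$.
\end{lemma}

\begin{proof}
Concavity in $\beta$ is the concavity of $\log\det$. Write each $\Sigma_k$ as a sum of nonnegative rank one matrices. By the Cauchy--Binet formula, the determinant is a polynomial in $t,r_1,\dots,r_n$ with nonnegative coefficients. Its logarithm is therefore convex in the logarithms of these variables.

Convexity is preserved by the maximum over $\beta$ and then by the infimum over $r$. So $y\mapsto L_n(e^y)$ is convex, and it is nondecreasing. Taking $\beta=0$ gives $L_n(t)\ge\log t$. Taking all $r_k=1$ gives
$$L_n(t)\le\max_{0\le b\le1}\{\log(t+Mb)-b\}=\log t\qquad\text{for }t\ge M .$$
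Hence the right derivative of $L_n(e^y)$ is nondecreasing and right continuous, takes values in $[0,1]$, and equals $1$ when $e^y\ge M$. This defines $\mu_n$, possibly with an atom at zero.

By rotation invariance, the potential of $\mu_n$ at $|z|^2=e^y$ is $\int\max(y,\log|\lambda|^2)\,d\mu_n(\lambda)$. This function of $y$ has the same right derivative as $L_n(e^y)$, and the two agree for large $y$.
\end{proof}

\end{document}
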